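# HIDDEN GEOMETRY UNDER NORMAL NOISE WITH UNKNOWN COVARIANCE: THE SAMPLE SIZE IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

Consider $n$ independent copies of $Y=X+\xi$ in $\mathbb R^m$, where $X$ has distribution $P$ and $\xi$ is an independent centered normal vector whose covariance $\Sigma$ is nonsingular and otherwise unknown. Measure distances in the Mahalanobis norm of $\Sigma$. Assume only that every ball of radius $\varepsilon$ centered in the support of $P$ has mass at least $e^{-H}$, where $H\ge 1\vee\varepsilon^2$. We show that
$$m\exp\{CH\log(eH/\varepsilon^2)\}+\exp\{CH^2/\varepsilon^2\}$$
observations suffice to recover the support within Hausdorff distance $200\varepsilon$. The probability of error decays exponentially in $n$, at a rate free of $m$ and $\Sigma$. Both terms are necessary, up to the constants in the exponents, when $H$ and $H/\varepsilon^2$ are large and $H/\varepsilon^2\le e^H$. We also find the minimax risk for the fractal dimension of an Ahlfors regular measure in the unit ball, when $\|\Sigma\|\le1$ and the constants of the class are fixed and large enough. For $m\ge4$ and $n\ge16m$ it is of order $1/\log\log n+1/\sqrt{\log(n/m)}$. The square root is a price for not knowing $\Sigma$.

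*Key words and phrases.* Deconvolution, unknown covariance, support estimation, metric entropy, fractal dimension, cluster tree, high dimension.

## 1. Introduction

Koltchinskii (2000) showed that discrete geometric features of the support of $P$, such as an integer dimension or the cluster tree, can be recovered from a sample of $P*\mu$ with probability of error at most $\Lambda q^n$. Under additional conditions this holds even for normal noise with unknown covariance. His constants come from a deconvolution kernel on $\mathbb R^m$ and depend on $m$. He notes that the resulting sample sizes can be very large, and in his Section 5 he asks how small a feature can be recovered from a sample of given size. His upper bound for a dimension ranging over an infinite set does not cover normal noise.

We address both problems for normal noise with unknown covariance, in every ambient dimension. The required sample size has two terms. One pays for deconvolution, and it is of the same exponential order as on the real line with known variance. The other pays for finding the directions occupied by the support. It is linear in $m$, and it is the only term affected by ignorance of the covariance. No smoothness, convexity or separation is assumed.

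Logarithmic rates for normal deconvolution go back to Carroll and Hall (1988) and Fan (1991). For known noise and fixed $m$, Genovese et al. (2012) studied Hausdorff loss and Dedecker and Michel (2013) studied Wasserstein loss. Butucea and Matias (2005) treated an unknown noise level on the line. Capitao-Miniconi, Gassiat and Lehéricy (2023) estimated supports in fixed dimension under unknown noise with independent blocks of coordinates.

The closest high-dimensional result we know is due to Fefferman, Ivanov, Lassas and Narayanan (2023). Their exponent has the same shape as our $H^2/\varepsilon^2$. They assume spherical noise and a smooth manifold lying on the boundary of its convex hull, and they reduce the dimension by principal components, which is not possible when $\Sigma$ is arbitrary.

For finite mixtures of spherical normals, Regev and Vijayaraghavan (2017) found the separation needed for polynomial sample size. Qiao et al. (2022) treated smaller separations, with a bound exponential in $m$. Doss et al. (2023) obtained rates with separate terms for dimension and deconvolution, and Gassiat and Naulet (2026) proved dimension-free bounds for separated atoms. Wu and Yang (2020) and Bui (2026) allow an unknown common variance or covariance, with rate exponents that depend on the number of atoms. In our results the number of atoms may be infinite, and only the mass of $\varepsilon$-balls enters.

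The main tool is an inequality comparing two models with different covariances (Theorem 2.1). We test the models on a polytope adapted to a net of their supports and continue its probability analytically in the noise variance. Continuation in time is a classical device for the backward heat equation [Krein and Prozorovskaya (1960)]. Here the polytope keeps the continuation bounded independently of $m$, even though the covariances differ.

Section 2 states this inequality. Section 3 treats the support, and Section 4 the dimension and the cluster tree. Section 5 contains the proofs. We make no claim about computing time, and we do not identify the best constants in the exponents.

## 2. Convolution model and a stability inequality: preliminaries

We observe independent vectors $Y_1,\dots,Y_n$ with distribution $Q=P*N(0,\Sigma)$. The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. We put $|x|_\Sigma:=|\Sigma^{-1/2}x|$, and denote by $h$ and $h_\Sigma$ the Hausdorff distances for $|\cdot|$ and $|\cdot|_\Sigma$. Balls are closed, and estimators may be randomized.

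Call $P$ *$(\varepsilon,H)$-massive* for a given norm if
$$P(B(x,\varepsilon))\ge e^{-H}\qquad\text{for all }x\in\operatorname{supp}(P).\tag{2.1}$$
This is the mass condition of Koltchinskii (2000, Section 4), imposed at a single scale. Under (2.1), a subset of the support whose points are more than $2\varepsilon$ apart has at most $e^H$ elements. A maximal such subset will be called a *net*. Every point of the support lies within $2\varepsilon$ of a net, so the support is compact and its $2\varepsilon$-entropy is at most $H$.

Let $\mathscr W_K$ be the class of intersections of at most $K$ sets $\{y:q(y)\ge0\}$, where $q$ is a polynomial of degree at most two. Put
$$\|Q-Q'\|_K:=\sup_{W\in\mathscr W_K}|Q(W)-Q'(W)|,$$
and let $\|Q-Q'\|_0$ be the same supremum over closed half-spaces.

**THEOREM 2.1.** *Let $H\ge1$, and let $P,P'$ be $(\varepsilon,H)$-massive for the Euclidean norm, with supports $S,S'$. Let $Q=P*N(0,\Sigma)$ and $Q'=P'*N(0,\Sigma')$, where $0\le\Sigma,\Sigma'\le\sigma^2I$ and $\sigma>0$. Put $K:=3e^H$ and*
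$$\rho:=\max\big\{h(S,S'),\ H^{1/2}\|\Sigma-\Sigma'\|^{1/2},\ H^{1/4}\|\Sigma-\Sigma'\|_F^{1/2}\big\}.$$
*If $\rho\ge40\varepsilon$, then*
$$\|Q-Q'\|_K\ge\exp\Big\{-CH\Big(1+\frac{\sigma^2H}{\rho^2}\Big)\Big\}.\tag{2.2}$$
*If, in addition, $\operatorname{diam}(S\cup S')\le k\rho$ for some $k\ge1$, then*
$$\|Q-Q'\|_K\ge\exp\Big\{-CHk\log\Big(e+\frac{\sigma^2H}{k\rho^2}\Big)\Big\}.\tag{2.3}$$

## 3. Estimation of the support

Let $H\ge1\vee\varepsilon^2$ and $\varepsilon\le R\le\infty$. Denote by $\mathscr M_m(\varepsilon,H,R)$ the set of pairs $(P,\Sigma)$, with $\Sigma$ positive definite, such that $P$ is $(\varepsilon,H)$-massive and its support has diameter at most $R$, both for the norm $|\cdot|_\Sigma$. This class is affine invariant and places no bounds on the eigenvalues of $\Sigma$. Put
$$\lambda:=\frac H{\varepsilon^2},\qquad k:=\frac R\varepsilon\wedge\lambda,\qquad L_1:=H\log(e\lambda),\qquad L_2:=Hk\log\frac{e\lambda}k.\tag{3.1}$$
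Then $L_1\le L_2\le H^2/\varepsilon^2$, and the last inequality is an equality when $R=\infty$.

The estimator consists of two minimum distance fits in the manner of Yatracos (1985). It uses $\varepsilon,H,R$, but nothing about $\Sigma$. The class grows with $H$, and multiplying $H$ by a constant changes $L_1$ and $L_2$ by bounded factors. In constructing it we may therefore assume $\lambda\ge3200$. Let $\delta_i:=e^{-C_0L_i}$ for a large absolute constant $C_0$, and split the sample into two halves.

*Step 1.* Choose $(P',\Sigma')\in\mathscr M_m(\varepsilon,H,\infty)$ such that $P'*N(0,\Sigma')$ is within $\delta_1/2$, in $\|\cdot\|_0$, of the empirical measure of the first half. Give $\mathbb R^m$ the Euclidean structure of $|\cdot|_{\Sigma'}$. Let $V$ be the affine hull of a net of $\operatorname{supp}(P')$, and let $\Pi$ be the orthogonal projection onto $V$.

*Step 2.* Apply $\Pi$ to the second half. On $V$, choose a $(2\varepsilon,H)$-massive $P''$ with support of diameter at most $2R$, and a covariance $I/2\le\Sigma''\le2I$, such that $P''*N(0,\Sigma'')$ is within $\delta_2/2$, in $\|\cdot\|_K$, of the empirical measure of the projected data. Put $\hat S_n:=\operatorname{supp}(P'')$.

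In each step we take the first admissible member of a fixed sequence of candidates whose convolutions are dense in total variation. If there is none, the output is arbitrary. If $V$ is a point, then $\hat S_n:=V$.

**THEOREM 3.1.** *There is an absolute constant $C$ such that, for every $m\ge1$ and*
$$n\ge m\,e^{CL_1}+e^{CL_2},\tag{3.2}$$
$$\sup_{\mathscr M_m(\varepsilon,H,R)}\mathbb P\{h_\Sigma(\hat S_n,\operatorname{supp}(P))>200\varepsilon\}\le\exp\{-ne^{-CL_2}\}.\tag{3.3}$$

Both terms of (3.2), and the exponent in (3.3), have the right form.

**THEOREM 3.2.** *For every $A\ge1$ there are $C_A,c_A>0$ with the following property. Suppose that $H\ge C_A$ and $C_A\le k\le e^H$. For any $m\ge1$ and any estimator $\check S_n$, put*
$$p_n:=\sup_{\mathscr M_m(\varepsilon,H,R)}\mathbb P\{h_\Sigma(\check S_n,\operatorname{supp}(P))>A\varepsilon\}.$$

(i) *For all $n$, $p_n\ge\frac14\exp\{-ne^{-c_AL_2}\}$. This holds even when it is known that $\Sigma=I$ and that the support lies on a given line.*

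(ii) *If $n\le c_A(m\,e^{c_AL_1}+e^{c_AL_2})$, then $p_n\ge1/5$.*

In the setting of Koltchinskii (2000, Section 6), distances are Euclidean and an upper bound on the covariance is given.

**COROLLARY 3.3.** *Let $H\ge1$ and $R\ge\varepsilon$. Suppose that $P$ is $(\varepsilon,H)$-massive with support of diameter at most $R$, both for the Euclidean norm, and that $\|\Sigma\|\le\sigma^2$ with $\sigma$ known. Define $k,L_1,L_2$ by (3.1) with $\lambda:=1\vee(\sigma^2H/\varepsilon^2)$. Under (3.2), there is an estimator satisfying $h(\hat S_n,\operatorname{supp}(P))\le300\varepsilon$ with probability at least $1-\exp\{-ne^{-CL_2}\}$.*

For example, take supports in the unit ball, $\sigma=1$, and $H\asymp\log(1/\varepsilon)$, as for a regular set of fixed dimension. Then $L_1\asymp\log^2(1/\varepsilon)$ and $L_2\asymp\varepsilon^{-1}\log^2(1/\varepsilon)$. The resolution attained is of order at most
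$$\frac{(\log\log n)^2}{\log n}+\exp\big\{-c\sqrt{\log(n/m)}\big\}.$$

As a second example, consider a mixture of $J\ge3$ normal distributions with unknown common covariance and weights at least $J^{-2}$. By Theorem 3.1, the set of means can be found to any fixed Mahalanobis accuracy from $mJ^{O(\log\log J)}+J^{O(\log J)}$ observations. The means need not be bounded or separated.

## 4. Estimation of the dimension and of the cluster tree

Let $\mathscr A_m(\bar d,\Theta)$ be the set of distributions $P$ supported in the Euclidean unit ball such that, for some $d\in[0,\bar d]$,
$$\Theta^{-1}s^d\le P(B(x,s))\le\Theta s^d,\qquad x\in\operatorname{supp}(P),\quad0<s\le1.\tag{4.1}$$
Then $d=:\dim(P)$ is the entropy dimension of the support.

**THEOREM 4.1.** *Let $\bar d\ge2$, and let $\Theta$ exceed a suitable absolute constant. For $m\ge4$ and $n\ge16m$,*
$$\inf_{\check d_n}\ \sup_{P\in\mathscr A_m(\bar d,\Theta),\ \|\Sigma\|\le1}\mathbb E|\check d_n-\dim(P)|\ \asymp\ \frac1{\log\log n}+\frac1{\sqrt{\log(n/m)}},$$
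*with constants depending only on $\bar d$ and $\Theta$.*

The second term dominates, for instance, when $n\asymp m\log m$. It is caused by the unknown covariance.

**PROPOSITION 4.2.** *In the setting of Theorem 4.1, suppose that $\Sigma$ is known. Then the minimax risk is at most $C(\bar d,\Theta)\,[1/\log\log n+1/\log(n/m)]$.*

We turn to clusters. For a compact set $S$ and $x,y\in S$, let $u_S(x,y)$ be the infimum of all $t$ such that $x$ and $y$ are joined by a finite chain in $S$ with steps at most $t$. The classes of the relations $u_S\le t$, $t\ge0$, form the single linkage cluster tree. Its leaves are the connected components of $S$, and its heights are the values of $u_S$.

**COROLLARY 4.3.** *Assume the conditions of Corollary 3.3, including (3.2). Suppose that $S=\operatorname{supp}(P)$ has finitely many components, and that distinct values of $u_S$ differ by at least a known number $\Delta\ge2500\varepsilon$. Then the number of components, the cluster tree and the order of its heights can be recovered exactly with probability at least $1-\exp\{-ne^{-CL_2}\}$.*

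## 5. Proofs of the main results

We begin with a lemma on analytic continuation.

**LEMMA 5.1.** *Let $f$ be holomorphic in $\{\operatorname{Re}t>0,\ |t|<3\}$, with $|f(t)|\le\exp\{M|t|/\operatorname{Re}t\}$ for some $M\ge0$. Suppose that $|f|\le\delta\le1$ on $(0,\kappa]$, where $0<\kappa\le1$. Then $|f(1)|\le e^{8M}\delta^{\kappa/\pi}$.*

PROOF. For $\operatorname{Re}w>1$ put $\tau(w):=(w+\sqrt w)/6$. Then $\operatorname{Re}\tau>1/3$. Since $|w|\le2(\operatorname{Re}\sqrt w)^2$, we also have
$$\frac{|\tau|}{\operatorname{Re}\tau}\le\frac{2|w|}{\operatorname{Re}\sqrt w}\le4\operatorname{Re}\sqrt w.$$
Hence $G(w):=f(1/\tau(w))e^{-4M\sqrt w}$ is bounded by $1$ on this half-plane, and by $\delta$ on the ray $[1+6/\kappa,\infty)$. The harmonic measure of the ray in the slit half-plane is
$$\omega(w)=\frac2\pi\operatorname{Re}\arcsin\frac{\kappa(w-1)}6.$$
The two-constants theorem [Ransford (1995)] gives $|G|\le\delta^{\omega}$. Finally, $\tau(4)=1$ and $\omega(4)\ge\kappa/\pi$. □

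PROOF OF THEOREM 2.1. Put $r:=\sqrt H$ and $D:=\Sigma-\Sigma'$. Let $\Gamma$ and $\Gamma'$ be the positive and negative parts of $D$, so that $D=\Gamma-\Gamma'$. The statement is invariant under dilations. We may thus assume that
$$h(S,S')\le40r,\qquad\|D\|_F\le40r,\qquad\|D\|\le1/24,\tag{5.1}$$
with equality in at least one of the three. Then $\rho\le40r$, so that
$$\varepsilon\le r,\qquad\sigma^2\le1600\,\sigma^2H/\rho^2.\tag{5.2}$$

Let $\mathscr N$ be the union of a net of $S$ and a net of $S'$. It has at most $2e^H$ points, and every point of $S\cup S'$ is within $2r$ of it. Once an origin has been chosen, define
$$T_b:=\{y:\ |\langle v,y\rangle|\le b|v|\ \text{ for all }v\in\mathscr N\}.$$
Put $Q_1:=P*N(0,I+\Gamma)$ and $Q_1':=P'*N(0,I+\Gamma')$.

**CLAIM 1.** *There are an origin, a number $b\le Cr$ and a set $W\in\mathscr W_K$ with $W\subset T_b$ such that $|Q_1(W)-Q_1'(W)|\ge e^{-CH}$.*

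Let $\zeta\sim N(0,I+G)$ with $G\in\{\Gamma,\Gamma'\}$. Its covariance is at most $2I$. Therefore, for $b\ge r$,
$$\mathbb P\{x+\zeta\notin T_b\}\le4e^{H-(b-r)^2/4}\qquad\text{if }|x|\le r.\tag{5.3}$$
For $b=6r$ this is less than $0.03$. If $x\in S\cup S'$, $|x|\ge14r$, and $v\in\mathscr N$ is within $2r$ of $x$, then $\langle v/|v|,x\rangle\ge10r$. For such $x$,
$$\mathbb P\{x+\zeta\in T_{6r}\}\le e^{-4H}.\tag{5.4}$$
We consider the three cases of equality in (5.1), interchanging the two models when necessary.

*Case 1: $h(S,S')=40r$.* Take as origin a point of $S$ at distance $40r$ from $S'$, and let $W:=T_{6r}$. By (2.1), (5.3) and (5.4), $Q_1(W)\ge0.97e^{-H}$ and $Q_1'(W)\le e^{-4H}$.

*Case 2: $\|D\|_F=40r$.* Take any point of $S$ as origin. Put $E:=D/(40r)$ and $q(y):=y^TEy$. Then $\|E\|_F=1$ and $\|E\|\le1/(960r)$.

For $|x|\le14r$ we have $|q(x)|\le r$, and $2x^TE\zeta$ is centered normal with variance at most $1$. Moreover,
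$$q(\zeta)-\operatorname{tr}E(I+G)=\sum_ie_i(Z_i^2-1),$$
where the $Z_i$ are independent standard normal variables, $\sum e_i^2\le4$ and $|e_i|\le1/(4r)$. Use the bound $\mathbb Ee^{s(Z^2-1)}\le e^{2s^2}$, valid for $|s|\le1/4$, with $s=\pm re_i$. It shows that this sum exceeds $12r$ in absolute value with probability at most $2e^{-4H}$. Consequently,
$$\mathbb P\{|q(x+\zeta)-\operatorname{tr}E(I+G)|>16r\}\le4e^{-4H},\qquad|x|\le14r.$$
The two centering constants differ by $\operatorname{tr}(ED)=40r$. Set
$$W:=T_{6r}\cap\{q\ge\operatorname{tr}E(I+\Gamma')+20r\}.$$
Together with (2.1), (5.3) and (5.4), this gives $Q_1(W)\ge0.89e^{-H}$ and $Q_1'(W)\le4e^{-4H}\le0.2e^{-H}$.

*Case 3: $\|D\|=1/24$.* We may assume that $\Gamma w=w/24$ and $\Gamma'w=0$ for a unit vector $w$. Take as origin a point of $S$ maximizing $\langle w,\cdot\rangle$. By (5.1), $\langle w,x\rangle\le40r$ on $S'$. For a large absolute constant $\beta$, set
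$$W:=T_{2\beta r}\cap\{\langle w,y\rangle\ge\beta r\}.$$
The variance of $\langle w,\zeta\rangle$ is $25/24$ in the first model and $1$ in the second. Normal tail bounds, (2.1) and (5.3) give
$$Q_1(W)\ge e^{-H}\big(e^{-0.49\beta^2H}-e^{-0.9\beta^2H}\big),\qquad Q_1'(W)\le e^{-(\beta-40)^2H/2}\le e^{-0.495\beta^2H}.$$
The difference is at least $e^{-\beta^2H}$.

In each case $W$ is defined by at most $2e^H+1$ inequalities of degree at most two. This proves Claim 1.

Fix this origin and this set $W$. For $v\in S\cup S'$, $G\in\{\Gamma,\Gamma'\}$ and complex $z$ with $|z|<2$, define
$$g(z;v,G):=\int_W\frac{\exp\{-\frac12(y-zv)^T(I+z^2G)^{-1}(y-zv)\}}{(2\pi)^{m/2}\det(I+z^2G)^{1/2}}\,dy,$$
$$F(z):=\int g(z;v,\Gamma)\,P(dv)-\int g(z;v,\Gamma')\,P'(dv).$$
The root of the determinant is the product of the principal roots of the eigenvalues. The function $F$ is holomorphic, and $F(1)=Q_1(W)-Q_1'(W)$. For real $z>0$, $g(z;v,G)$ is the probability of $W/z$ under $N(v,z^{-2}I+G)$.

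Put $\Sigma_0:=\Sigma-\Gamma=\Sigma'-\Gamma'$, so that $\Sigma_0\le\sigma^2I$. For $z\le1/\sigma$, the measures $P*N(0,z^{-2}I+\Gamma)$ and $P'*N(0,z^{-2}I+\Gamma')$ are the convolutions of $Q$ and $Q'$ with the same distribution $N(0,z^{-2}I-\Sigma_0)$. Since $\mathscr W_K$ is invariant under translations and dilations,
$$|F(z)|\le\delta:=\|Q-Q'\|_K,\qquad0<z\le1\wedge\sigma^{-1}.\tag{5.5}$$

**CLAIM 2.** *Let $t=z^2$ and $|t|\le3$. Then*
$$\log|g(z;v,G)|\le C(H+|t||v|^2),\tag{5.6}$$
*and, if $\operatorname{Re}t>0$,*
$$\log|g(z;v,G)|\le CH|t|/\operatorname{Re}t.\tag{5.7}$$

Work in an eigenbasis of $G$, with eigenvalues $\gamma_j$. Put $\theta_j:=t\gamma_j$ and $B_j:=(1+\theta_j)^{-1}$. By (5.1), $|\theta_j|\le1/8$ and $\sum|\theta_j|^2\le CH$. It follows that
$$\operatorname{Re}B_j\ge\frac12,\qquad\frac{|B_j|}{\operatorname{Re}B_j}=\Big(1+\frac{(\operatorname{Im}\theta_j)^2}{(1+\operatorname{Re}\theta_j)^2}\Big)^{1/2}\le e^{|\theta_j|^2}.$$

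Write $v=v^0+v^1$ with $v^0\in\mathscr N$ and $|v^1|\le2r$. The real part of the exponent in $g$ equals
$$-\tfrac12\sum_j(\operatorname{Re}B_j)y_j^2+(\operatorname{Re}z)\langle v^0,y\rangle+\langle a,y\rangle-\tfrac12\sum_j\operatorname{Re}(tB_j)v_j^2,$$
where $a_j:=(\operatorname{Re}z)v_j^1+\operatorname{Re}(z(B_j-1))v_j$. On $W\subset T_b$, the second term is at most $b|z|(|v|+2r)$. We use this bound and then extend the integral to $\mathbb R^m$, obtaining
$$\log|g|\le b|z|(|v|+2r)+\tfrac12\sum_j|\theta_j|^2+|a|^2-\tfrac12\sum_j\operatorname{Re}(tB_j)v_j^2.$$
Since $|a|^2\le24H+2|t|\sum_j|B_j-1|^2v_j^2$, we get
$$\log|g|\le CH+b|z||v|+\sum_jv_j^2\Big[2|t||B_j-1|^2-\tfrac12\operatorname{Re}(tB_j)\Big].$$
The bracket is always at most $|t|$, which gives (5.6).

If $\operatorname{Re}t>0$, then $|B_j-1|\le|\theta_j|\le1/8$ and
$$\operatorname{Re}(tB_j)=\frac{\operatorname{Re}t+|t||\theta_j|}{|1+\theta_j|^2}\ge\frac{\operatorname{Re}t+|t||\theta_j|}2.$$
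The bracket is then at most $-\operatorname{Re}t/4$. Since $b|z||v|-|v|^2\operatorname{Re}t/4\le b^2|t|/\operatorname{Re}t$, we obtain (5.7). This proves Claim 2.

Apply Lemma 5.1 to $F(\sqrt t)$. By Claim 1 and (5.7), there is an absolute constant $C_1$ such that
$$\sup_{0<z\le\sqrt\kappa}|F(z)|\ge e^{-C_1H/\kappa},\qquad0<\kappa\le1.\tag{5.8}$$
Taking $\kappa=1\wedge\sigma^{-2}$ and using (5.5) and (5.2) proves (2.2).

Under the additional assumption, $|v|\le40kr$ on $S\cup S'$. By (5.6), the function $\tilde F(z):=F(z/\sqrt k)$ is bounded by $e^{CHk}$ for $|z|\le\sqrt3$. By (5.5), it is bounded by $\delta$ on $(0,z_0]$, where $z_0:=\frac1{10}(1\wedge\sqrt k/\sigma)$.

Interpolate $\tilde F$ at the points $jz_0/p$, $j=1,\dots,p$. On $[0,1]$, the sum of the absolute values of the Lagrange polynomials is at most
$$\sum_{j=1}^p\frac{(p/z_0)^{p-1}}{(j-1)!\,(p-j)!}\le(2e/z_0)^p.$$
Hermite's remainder formula on the circle $|z|=\sqrt3$ therefore gives
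$$\sup_{[0,1]}|\tilde F|\le\delta(2e/z_0)^p+3e^{CHk}(1.6)^{-p}.$$
By (5.8), the left side is at least $e^{-C_1Hk}$. Choose $p=\lceil C'Hk\rceil$, with $C'$ so large that the last term is at most half of this. Then $\delta\ge\frac12e^{-C_1Hk}(z_0/2e)^p$. In view of (5.2), this is (2.3). □

The next lemma is the reason why $m$ is multiplied only by $e^{CL_1}$.

**LEMMA 5.2.** *Let $\lambda\ge3200$, and let $(P,\Sigma),(P',\Sigma')\in\mathscr M_m(\varepsilon,H,\infty)$ have convolutions with $\|Q-Q'\|_0\le\delta_1$. Let $V$ be as in Step 1. If $C_0$ is large enough, then $\Sigma/2\le\Sigma'\le2\Sigma$, and $\operatorname{supp}(P)$ lies within $60\varepsilon$ of $V$ in the norm $|\cdot|_{\Sigma'}$.*

PROOF. Let $\ell(x)=\langle u,x\rangle+\text{const}$ with $u\ne0$. Put $s^2:=u^T\Sigma u$ and $s'^2:=u^T\Sigma'u$, and normalize so that $s\vee s'=1$. The images of $P$ and $P'$ under $\ell$ are $(\varepsilon,H)$-massive on the line, and the noise variances are $s^2$ and $s'^2$. On the line, a set in $\mathscr W_K$ is a union of at most $2K+1$ intervals. Hence the images of $Q$ and $Q'$ are within $(4K+2)\delta_1$ in $\|\cdot\|_K$. We apply Theorem 2.1 to them with $\sigma=1$.

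If $|s^2-s'^2|>1/2$, then $\rho\ge\sqrt{H/2}\ge40\varepsilon$. By (2.2) the distance is at least $e^{-CH}$, which is impossible for large $C_0$. This proves the first assertion.

Now suppose that $\ell$ vanishes on $V$. Then $|\ell|\le2\varepsilon$ on $\operatorname{supp}(P')$. Let $M$ be the maximum of $|\ell|$ on $\operatorname{supp}(P)$. If $M>42\varepsilon$, then $\rho\ge M-2\varepsilon\ge40\varepsilon$, and the union of the two projected supports has diameter at most $2M\le3\rho$. By (2.3) with $k=3$, the distance is at least $e^{-CL_1}$, which is again impossible.

Thus $M\le42\varepsilon\le60\varepsilon s'$. Since $s'$ is the dual norm of $u$ for $|\cdot|_{\Sigma'}$, the second assertion follows. □

PROOF OF THEOREM 3.1. For a class of sets of VC dimension $v$, the empirical measure $Q_N$ of $N$ observations satisfies
$$\mathbb P\Big\{\sup_W|Q_N(W)-Q(W)|>C\sqrt{v/N}+x\Big\}\le e^{-2Nx^2}.$$
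This follows from the standard bound on the expectation [van der Vaart and Wellner (1996)] and the bounded differences inequality. Half-spaces have $v=m+1$. In dimension $M$, the class $\mathscr W_K$ has $v\le CM^2K\log(2K)$ [Blumer et al. (1989)]. On $V$ this is at most $e^{CH}$.

Apply the bound to the first half of the sample, and then conditionally to the projected second half. Under (3.2), with $C$ large compared with $C_0$, the two empirical errors are at most $\delta_1/4$ and $\delta_2/4$ outside an event of probability at most
$$2e^{-cn\delta_2^2}\le\exp\{-ne^{-CL_2}\}.$$
We work outside this event.

Step 1 then finds a fit with $\|Q-Q'\|_0\le\delta_1$, and Lemma 5.2 applies. In particular, the true projected model belongs to the class used in Step 2. So Step 2 finds a fit whose convolution is within $\delta_2$ of the true projected distribution.

Let $S=\operatorname{supp}(P)$, and suppose that $h_{\Sigma'}(\hat S_n,\Pi S)\ge80\varepsilon$. Theorem 2.1 applies on $V$, with $2\varepsilon$ in place of $\varepsilon$, $\sigma^2=2$ and $\rho\ge80\varepsilon$. If $k=\lambda$, use (2.2). Otherwise the union of the supports has diameter at most $2R+\rho\le2k\rho$, and we use (2.3). In both cases the distance is at least $e^{-CL_2}$, with $C$ independent of $C_0$. This is a contradiction for large $C_0$.

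Therefore $h_{\Sigma'}(\hat S_n,S)\le140\varepsilon$, and $h_\Sigma(\hat S_n,S)\le140\sqrt2\,\varepsilon<200\varepsilon$. □

PROOF OF COROLLARY 3.3. Increase $\sigma$ to $\varepsilon/\sqrt H$ if it is smaller. Add independent $N(0,\sigma^2I)$ vectors to the data. The new covariance lies between $\sigma^2I$ and $2\sigma^2I$, and the new model belongs to $\mathscr M_m(\varepsilon/\sigma,H,R/\sigma)$. Theorem 3.1 gives Euclidean error at most $200\sqrt2\,\varepsilon$. □

The lower bounds use moment matching; compare Wu and Yang (2020). Let $\varphi$ be the standard normal density, and let $f,f'$ be the densities of $P*N(0,I)$ and $P'*N(0,I)$. Then
$$\int\frac{(f-f')^2}\varphi=\iint e^{\langle x,x'\rangle}\,(P-P')(dx)\,(P-P')(dx'),\tag{5.9}$$
whenever the right side converges absolutely. Suppose that $P$ and $P'$ are supported in $B(0,R_1)$ and have equal moments of degree less than $N$. Expanding the exponential and using the Cauchy–Schwarz inequality gives
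$$\operatorname{TV}\big(P*N(0,I),P'*N(0,I)\big)\le\Big(\sum_{j\ge N}R_1^{2j}/j!\Big)^{1/2}.\tag{5.10}$$

**LEMMA 5.3.** *For each integer $p\ge1$ there is a probability measure $\nu_p$ on $J_p:=[1/(2p),8p]$ that dominates $\frac12e^{-8p}$ times Lebesgue measure on $J_p$ and has the same moments of order less than $2p$ as the standard exponential law. For all integers $b\ge0$, $\int x^b\,d\nu_p\le11^bb!$.*

PROOF. Subtract the stated multiple of Lebesgue measure from the exponential law, and call the remainder $\mu$. Its density lies between $e^{-x}/2$ and $e^{-x}$.

The extreme nodes of the $p$-point Gauss quadrature for $\mu$ are the extreme values of $\int xq^2d\mu/\int q^2d\mu$ over nonzero polynomials $q$ of degree less than $p$. They are therefore within a factor of two of the extreme zeros of the $p$th Laguerre polynomial. These zeros lie in $[1/p,4p]$: their reciprocals sum to $p$, and Gershgorin's theorem applied to the Jacobi matrix gives the upper bound. Thus the nodes lie in $J_p$.

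Let $\nu_p$ be this quadrature plus the measure that was subtracted. The last assertion is clear for $b<2p$. For $b\ge2p$ it follows from $(8p)^b\le(4b)^b\le11^bb!$. □

We now hide part of the signal in a random plane, where it imitates a part of the noise. This adapts the hidden direction construction of Diakonikolas, Kane and Stewart (2017). In our version the hidden and visible coordinates may be dependent.

Identify $\mathbb R^2$ with $\mathbb C$. Let $44\eta^2\le1$, $\gamma:=\eta^2/2$ and $2p<N\le\infty$. Consider a random vector $(X',X'')\in\mathbb C^2$ with the following properties.

(a) $|X'|\le1$, $\mathbb EX'=0$, and $|X''|^2/\eta^2$ has law $\nu_p$.

(b) $(X',-X'')$ has the same law as $(X',X'')$.

(c) The moments of total degree less than $N$ equal those of $(X',\eta\sqrt Te^{i\vartheta})$, where $X'$, $T\sim\nu_p$ and the uniform angle $\vartheta$ are independent.

Let $m\ge4$. For a linear isometry $O:\mathbb R^2\to\mathbb R^{m-2}$, let $Q_O$ be the law of an observation with signal $(X',OX'')$ and noise covariance $I_2\oplus(I-\gamma OO^T)$. Let $Q_0$ correspond to the signal $(X',0)$ and covariance $I$.

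**LEMMA 5.4.** *Put $\chi:=(22\eta^2)^{2p}+1/(N-2p)!$, with the last term omitted if $N=\infty$. If $n\chi\le cm$ and $O$ is uniformly distributed, then $\operatorname{TV}(Q_0^n,\mathbb E_OQ_O^n)\le1/2$.*

PROOF. On $\mathbb R^4$, let $\varphi_\gamma$ be the density of $N(0,I_2\oplus(1-\gamma)I_2)$. Let $f$ be its convolution with the law of $(X',X'')$. Let $f_0$ be its convolution with the law of $(X',U)$, where $U\sim N(0,\gamma I_2)$ is independent of $X'$. Under $f_0$ the two blocks are independent and the second is standard normal. Jensen's inequality gives $f_0\ge e^{-1/2}\varphi\ge\varphi_\gamma/4$.

Divide the second block by $\sqrt{1-\gamma}$, apply (5.9), and expand the exponential in each block. We obtain
$$\int\frac{(f-f_0)^2}{f_0}\le4\sum_{a,b\ge0}\frac{\|M_{ab}-M^0_{ab}\|_F^2}{a!\,b!},$$
where $M_{ab}$ and $M_{ab}^0$ are the moment tensors of bidegree $(a,b)$ of the two rescaled signals.

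Note that $U$ is rotation invariant and $|U|^2/\eta^2$ is standard exponential. By (a) and Lemma 5.3, both tensors have squared norm at most $(22\eta^2)^bb!$. By (c), they coincide if $b<2p$ and $a+b<N$. Hence the integral is at most $C\chi$.

Put $\psi:=f/f_0-1$. Then $dQ_O/dQ_0=1+\psi(y_1,O^Ty_2)$. For each $y_1$, the function $\psi(y_1,\cdot)$ has mean zero under the standard normal law, and by (b) it is even. Its Hermite expansion therefore starts in degree two.

For standard normal $Z$, conditioning a function of $O^TZ$ on $O'^TZ$ acts on the Hermite component of degree $j$ by the $j$th tensor power of $O'^TO$. Consequently,
$$\int\frac{dQ_O}{dQ_0}\frac{dQ_{O'}}{dQ_0}\,dQ_0\le1+C\chi\|O'^TO\|^2.$$
For independent uniform $O$ and $O'$, each of the four entries of $O'^TO$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{m-2}$. The even moments of such a coordinate are at most those of $N(0,1/(m-2))$. Hölder's inequality now gives, for small $c$,
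$$1+\chi^2(\mathbb E_OQ_O^n\,\|\,Q_0^n)\le\mathbb Ee^{Cn\chi\|O'^TO\|_F^2}\le\Big(1-\frac{8Cn\chi}{m-2}\Big)^{-1/2}\le2.$$
This implies the lemma. □

PROOF OF THEOREM 3.2. (i) Put
$$\Delta:=3A\varepsilon,\qquad R_1:=\frac{k\varepsilon}{96A},\qquad p:=\Big\lfloor\frac{HR_1}{8\Delta}\Big\rfloor=\Big\lfloor\frac{Hk}{(48A)^2}\Big\rfloor.$$
For large $C_A$ we have $R_1\ge2\Delta$ and $p\ge1$. Let $x_0,\dots,x_p$ be the extreme points of the Chebyshev polynomial $T_p$ transferred to $[\Delta^2,R_1^2]$, and let $\ell_i$ be their Lagrange polynomials. The signs of the numbers $\ell_i(0)$ alternate, so
$$\sum_i|\ell_i(0)|=T_p\Big(\frac{R_1^2+\Delta^2}{R_1^2-\Delta^2}\Big)\le\Big(\frac{R_1+\Delta}{R_1-\Delta}\Big)^p\le e^{4p\Delta/R_1}\le e^{H/2}.$$
The signed measure
$$w:=\delta_0-\tfrac12\sum_i\ell_i(0)(\delta_{\sqrt{x_i}}+\delta_{-\sqrt{x_i}})$$
annihilates polynomials of degree at most $2p+1$. Its positive and negative parts $w_\pm$ have a common mass $Z\le2e^{H/2}$.

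Let $U$ be the uniform distribution on $E:=\{x:\Delta\le|x|\le R_1\}$, and put $P_\pm:=U/2+w_\pm/(2Z)$. The supports are $E\cup\{0\}$ and $E$. They have diameter at most $R$ and are at Hausdorff distance $3A\varepsilon$. The atom at $0$ has mass at least $e^{-H/2}/4\ge e^{-H}$. An $\varepsilon$-ball centered in $E$ has mass at least $\varepsilon/(4R_1)\ge1/k\ge e^{-H}$. Thus both pairs $(P_\pm,I)$ belong to the class.

For $j\ge2p+2$ we have $eR_1^2/j\le ek/(8\lambda)\le k/(e\lambda)$. By (5.10), the total variation distance between the two convolutions is at most
$$\delta:=2\exp\{-L_2/(48A)^2\}.$$
Their Hellinger affinity is at least $1-\delta$. Hence every test based on $n$ observations has an error probability of at least $\frac14(1-\delta)^{2n}\ge\frac14e^{-4n\delta}$. This proves (i).

(ii) If $m\le3$, or if $m\,e^{c_AL_1}\le e^{c_AL_2}$, the assertion follows from (i) for small $c_A$. We may therefore assume that $m\ge4$ and $n\le2c_Am\,e^{c_AL_1}$.

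Take $p:=\lfloor H/10\rfloor$, and define $\eta$ by $\eta\sqrt{8p}=3A\varepsilon$. Use Lemma 5.4 with $X'=0$, $X''=\eta\sqrt Te^{i\vartheta}$ and $N=\infty$. Since $\lambda\ge k\ge C_A$,
$$22\eta^2\le495A^2/\lambda\le(e\lambda)^{-1/2}.$$
Thus $\chi\le e^{-L_1/20}$, and the lemma applies when $c_A$ is small.

The null support is $\{0\}$. Each alternative support is a planar annulus of outer radius $3A\varepsilon$, and all covariances lie between $I/2$ and $I$. The law of $\sqrt Te^{i\vartheta}$ dominates $e^{-8p}/(2\pi)$ times area on its support. A disc of radius $\varepsilon/2$ centered in the annulus contains a disc of radius $\varepsilon/4$ lying in the annulus. Its mass is therefore at least $pe^{-8p}/(36A^2)\ge e^{-H}$. The Mahalanobis diameter is at most $9A\varepsilon\le R$. So all these models belong to the class.

In each of them $h\le h_\Sigma$. An estimator with error at most $A\varepsilon$ thus separates the null from every alternative. By Lemma 5.4, one of its error probabilities is at least $1/4$. □

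PROOF OF THEOREM 4.1. *Upper bound.* Here constants may depend on $\bar d$ and $\Theta$. Put $\ell:=\log\log n\wedge\sqrt{\log(n/m)}$. We may assume that $\ell$ is large. Take $\varepsilon:=e^{-c\ell}$ and $H:=1+\log\Theta+\bar d\log(1/\varepsilon)$. Then $L_1\le C\log^2(1/\varepsilon)$ and $L_2\le C\varepsilon^{-3}$. For small $c$, Corollary 3.3 gives
$$h(\hat S_n,\operatorname{supp}(P))\le s:=300\varepsilon$$
with probability at least $1-e^{-\sqrt n}$.

Let $\hat N$ be the largest size of a subset of $\hat S_n$ whose points are more than $4s$ apart. Move each point of such a subset to a nearest point of the support. On the above event, the balls of radius $s$ about the new points are disjoint, and the balls of radius $6s$ cover the support. By (4.1),
$$\Theta^{-1}(6s)^{-d}\le\hat N\le\Theta s^{-d}.$$
Thus the estimator $\bar d\wedge(\log\hat N/\log(1/s))$ has risk at most $C/\ell$.

*Lower bound.* Let $N\ge4$ be an integer and $0<q\le1/4$. Let $\psi$ be a $2\pi$-periodic function with
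$$\psi\ge q,\qquad N\max\psi+N^2\operatorname{Lip}(\psi)\le1.\tag{5.11}$$
Let $\theta$ be a uniform angle, and let $\omega_0,\omega_1,\dots$ be fair $\{0,1\}$-valued variables, all independent. Put
$$\kappa:=\pi\omega_0+\sum_{j\ge1}\omega_jq^j,\qquad X=(X',X''):=\Big(\tfrac12e^{i\theta},\ \psi(N^2\theta)e^{i(N\theta+\kappa)}\Big).\tag{5.12}$$
Then $|X|\le1$. We need two properties of this vector.

First, its law satisfies (4.1) with an absolute constant $\Theta$ and with $d=1+\alpha$, where $q^\alpha=1/2$. Indeed, if two sequences $\omega$ first differ at index $j$, the corresponding points $e^{i\kappa}$ are at a distance between $q^j/2$ and $2q^j$. Hence, for $\kappa_0$ in the support of $\kappa$,
$$\mathbb P\{|e^{i\kappa}-e^{i\kappa_0}|\le s\}\asymp(1\wedge s)^\alpha.$$
By (5.11), $X''$ is $1$-Lipschitz in $\theta$ for fixed $\kappa$. It follows that
$$|X(\theta,\kappa)-X(\theta_0,\kappa_0)|\asymp|e^{i\theta}-e^{i\theta_0}|+\psi_0|e^{i\kappa}-e^{i\kappa_0}|,\qquad\psi_0:=\psi(N^2\theta_0).$$
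So the ball of radius $s\le1$ about $X(\theta_0,\kappa_0)$ has mass comparable to $s\,(1\wedge s/\psi_0)^\alpha$, with absolute constants throughout. Since $q\le\psi_0\le1$, this lies between $s^{1+\alpha}$ and $2s^{1+\alpha}$. If $\kappa$ is replaced by $0$, the same argument gives (4.1) with $d=1$.

Second, consider a monomial of total degree less than $N$ in $X',X''$ and their conjugates. It is a constant multiple of
$$\psi(N^2\theta)^b\,e^{i(j+lN)\theta}e^{il\kappa},\qquad|j|+|l|<N.$$
Its mean vanishes unless $N^2$ divides $j+lN$, which forces $j=l=0$. Hence, whatever the law of $\kappa$, the moments of degree less than $N$ are those of $(\frac12e^{i\theta_1},\psi(\theta_3)e^{i\theta_2})$, with independent uniform angles $\theta_1,\theta_2,\theta_3$.

Now take $N:=\lceil C\log n\rceil$, $\psi\equiv q:=1/N$ and $\Sigma=I$. Compare (5.12) with its version in which $\kappa=0$. By (5.10), the laws of the two samples are within $n(2/N!)^{1/2}\le1/2$ in total variation. The dimensions differ by $\log2/\log N$. This gives the lower bound $c/\log\log n$.

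For the second term, take
$$p:=\big\lceil\sqrt{\log(n/m)}\big\rceil+p_0,\qquad N:=p^2+2p,\qquad\eta:=e^{-10p},\qquad q:=\eta/\sqrt{2p},$$
where $p_0$ is a large absolute integer. For $|\theta|\le\pi$, let $\psi(\theta)^2/\eta^2$ be the quantile of $\nu_p$ of order $|\theta|/\pi$. By Lemma 5.3, the quantile function is $2e^{8p}$-Lipschitz and takes values in $J_p$. Thus
$$q\le\psi\le\eta\sqrt{8p},\qquad\operatorname{Lip}(\psi)\le\eta\sqrt{2p}\,e^{8p},$$
and (5.11) holds.

The vector (5.12) now satisfies (a)–(c), with (b) supplied by $\omega_0$. For large $p_0$ we have $\chi\le e^{-p^2}$, so Lemma 5.4 applies. The null signal is uniform on a circle and has dimension $1$. Every alternative has dimension $1+\alpha$ with $\alpha\ge c/p$, and its covariance has norm at most $1$. The risk is therefore at least $c/p\ge c/\sqrt{\log(n/m)}$. □

PROOF OF PROPOSITION 4.2. Add noise so that $\Sigma=I$. Define $\varepsilon$ and $H$ as in the preceding upper bound, now with $\ell:=\log\log n\wedge\log(n/m)$, and put $\eta:=e^{-H}\varepsilon^2/2$.

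Let $\hat M$ be the empirical second moment matrix of the first half of the sample, minus $I$. If $n\ge Cm/\eta^2$, then $\|\hat M-\mathbb EXX^T\|\le\eta/2$ with probability at least $1-2e^{-cn\eta^2}$. This is the covariance bound for sub-Gaussian vectors [Vershynin (2018), Chapter 4]. Its condition holds when the constant in the definition of $\varepsilon$ is small and $\ell$ is large.

Let $V$ be spanned by the eigenvectors of $\hat M$ with eigenvalues above $\eta$. Since $\mathbb E|X|^2\le1$, we have $\dim V\le2/\eta$. Every unit vector $u\perp V$ satisfies $\mathbb E\langle u,X\rangle^2<e^{-H}\varepsilon^2$. By (2.1), the support lies within $2\varepsilon$ of $V$.

Use this $V$ in Step 2, with $R=\infty$. The VC dimension there is at most $e^{CL_2}$, so the analysis of Step 2 and of $\hat N$ is unchanged. The risk is at most $C/\ell$. □

PROOF OF COROLLARY 4.3. We use the stability of single linkage [compare Carlsson and Mémoli (2010)]. Suppose that $h(\hat S_n,S)\le s:=300\varepsilon<\Delta/8$, and let $f:\hat S_n\to S$ be a nearest point map. Moving chains from one set to the other gives
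$$|u_{\hat S_n}(x,y)-u_S(f(x),f(y))|\le2s.$$
Distinct components of $S$ are at least $\Delta$ apart, so the range of $f$ meets each of them. Two values of $u_{\hat S_n}$ correspond to the same value of $u_S$ exactly when they differ by less than $\Delta/2$. Grouping the values in this way recovers all the relations $u_S\le t$, in their correct order. □

## REFERENCES

BLUMER, A., EHRENFEUCHT, A., HAUSSLER, D. and WARMUTH, M. K. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* **36** 929–965.

BUI, Q. D. (2026). Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. arXiv:2611.36146.

BUTUCEA, C. and MATIAS, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* **11** 309–340.

CAPITAO-MINICONI, J., GASSIAT, E. and LEHÉRICY, L. (2023). Support and distribution inference from noisy data. arXiv:2304.09452.

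CARLSSON, G. and MÉMOLI, F. (2010). Characterization, stability and convergence of hierarchical clustering methods. *J. Mach. Learn. Res.* **11** 1425–1470.

CARROLL, R. J. and HALL, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* **83** 1184–1186.

DEDECKER, J. and MICHEL, B. (2013). Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *J. Multivariate Anal.* **122** 278–291.

DIAKONIKOLAS, I., KANE, D. M. and STEWART, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Proc. 58th IEEE FOCS* 73–84.

DOSS, N., WU, Y., YANG, P. and ZHOU, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* **51** 62–95.

FAN, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19** 1257–1272.

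FEFFERMAN, C., IVANOV, S., LASSAS, M. and NARAYANAN, H. (2023). Fitting a manifold to data in the presence of large noise. arXiv:2312.10598.

GASSIAT, É. and NAULET, Z. (2026). Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.

GENOVESE, C. R., PERONE-PACIFICO, M., VERDINELLI, I. and WASSERMAN, L. (2012). Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.* **40** 941–963.

KOLTCHINSKII, V. I. (2000). Empirical geometry of multivariate data: a deconvolution approach. *Ann. Statist.* **28** 591–629.

KREIN, S. G. and PROZOROVSKAYA, O. I. (1960). Analytic semigroups and incorrect problems for evolutionary equations. *Dokl. Akad. Nauk SSSR* **133** 277–280.

QIAO, M., GURUGANESH, G., RAWAT, A. S., DUBEY, A. and ZAHEER, M. (2022). A Fourier approach to mixture learning. arXiv:2210.02415.

RANSFORD, T. (1995). *Potential Theory in the Complex Plane.* Cambridge Univ. Press.

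REGEV, O. and VIJAYARAGHAVAN, A. (2017). On learning mixtures of well-separated Gaussians. arXiv:1710.11592.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

VERSHYNIN, R. (2018). *High-Dimensional Probability.* Cambridge Univ. Press.

WU, Y. and YANG, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.

YATRACOS, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.
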